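# Checking Causal Explanations of Partially Observed Event Processes: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal learning from local independences returns a Markov equivalence class of directed mixed graphs (DMGs). It leaves open whether any graph in the class can generate the observed law. We determine the classes for which this can be checked. We consider event processes and DMGs with all loops. The law is specified by a finite-state Markov chain with rational parameters, while an explanation may use arbitrary hidden variables and mechanisms. If the greatest element of the class satisfies a simple condition on its bidirected edges, the explainable laws are characterized by equality constraints and can be recognized in polynomial time. For every other class the problem is undecidable, even for laws whose local independences are exactly those of the class. For one class on four nodes, it is also undecidable when the observed process is itself a finite-state Markov chain.

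## 1 INTRODUCTION

Local independence describes when the past of one process is irrelevant for the immediate evolution of another (Schweder, 1970; Didelez, 2008). Under partial observation it is represented by DMGs and μ-separation, and every Markov equivalence class has a greatest element (Mogensen and Hansen, 2020). Mogensen, Malinsky and Hansen (2018) gave an algorithm that finds this element from an independence oracle. Their algorithm extracts everything that the oracle knows. A causal graph may, however, restrict the law in other ways, so that no graph in the learned class can have generated the data.

For finitely many discrete variables this phenomenon is well known. Bell inequalities are an example (Wood and Spekkens, 2015), and Henson et al. (2014) and Evans (2023) studied which graphs impose inequalities. Compatibility of a distribution with a graph is nevertheless decidable in that setting, because the hidden variables can be given bounded cardinality (Rosset et al., 2018). There is also a complete hierarchy of tests (Navascués and Wolfe, 2020). In continuous time, recent work has added independence constraints that distinguish past and future segments of the paths (Boeken and Mooij, 2026; Kempf et al., 2026). This raises the question of whether a complete check is possible.

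We answer the question for every Markov equivalence class of DMGs with all loops, in the case of finite-state laws of event processes and unrestricted explanations. Either equality constraints suffice and can be checked in polynomial time, or no algorithm exists (Theorem 6). The first case occurs exactly when the greatest element is *layered*. The negative result holds under faithfulness.

The closest precedent in form is the dichotomy of Finkbeiner and Schewe (2005) for distributed synthesis, where a logical specification is to be met. Our task is to reproduce a probability law, and the dividing line is different. The undecidability of conditional independence implication (Li, 2023; Kühne and Yashfe, 2022) concerns all distributions that satisfy a list of statements, whereas here the graph is fixed and one law is given. Our reduction combines the emptiness problem for probabilistic automata, the inequality of Clauser et al. (1969), and the device of copying a setting into an outcome, which is due to Fritz (2012).

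The supplementary material contains the proofs not given in the main text.

## 2 EVENT PROCESSES AND CAUSAL MODELS

### 2.1 DIRECTED MIXED GRAPHS

A DMG on a finite set $V$ has edges of the types $\to$ and $\leftrightarrow$, and may have cycles. **Throughout, all loops $v\to v$ and $v\leftrightarrow v$ are present.** Thus every process may depend on its own past. We write $\mathrm{pa}(v)$, $\mathrm{sib}(v)$ and $\mathrm{an}(v)$ for the parents, siblings and ancestors of $v$. Each contains $v$. We also put
$$\mathrm{in}(v)=\mathrm{pa}(v)\cup\mathrm{sib}(v).$$
A *clique* is a nonempty set of pairwise siblings. A set is *ancestral* if it contains the parents of its elements.

A nontrivial walk from $u$ to $v$ is *μ-connecting* given $C$ if $u\notin C$, its non-colliders are outside $C$, its colliders are in $\mathrm{an}(C)$, and its last edge has a head at $v$. The model $\mathcal I(\mathcal G)$ consists of the triples $\langle A,B\mid C\rangle$ with no such walk from $A$ to $B$. Graphs with the same model are *Markov equivalent*.

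We use two results of Mogensen and Hansen (2020). First, each equivalence class contains a supergraph of all its members, called the *maximal* DMG. The second is a special case of their potential sibling criterion.

**(PS)** Let $u$ and $v$ be parents of each other in a maximal DMG. Suppose that, for all $z$ and $C$, there is a μ-connecting walk from $z$ to $u$ given $C$ if and only if there is one from $z$ to $v$. Then $u\leftrightarrow v$.

### 2.2 FINITE-STATE LAWS

Each node $v$ has a finite set of marks, and these sets are disjoint. The process $X^v$ is the sequence of timed, marked events at $v$. No two events are simultaneous.

**Definition 1.** A *finite-state law* is specified by a rational initial distribution $\pi$ and a rational generator $Q=R_0+\sum_m R_m$ on a finite set. Here $R_m\geq0$ holds the rates of transitions that emit the mark $m$, and the off-diagonal entries of $R_0$ are the rates of silent transitions. Only the emitted events are observed.

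This includes every partially observed composable finite Markov process with rational parameters.

Let $\mathcal F^A_t$ be the history of $X^A$, and let $\lambda^m$ be the $\mathcal F^V$-intensity of the mark $m$. The local independence model $\mathcal I(P)$ of a law $P$ contains $\langle A,B\mid C\rangle$ if
$$E(\lambda^m_t\mid\mathcal F_t^{A\cup C})=E(\lambda^m_t\mid \mathcal F^C_t)\qquad \mathrm dt\otimes P\text{-a.e.}$$
for all marks $m$ of $B$. We call $P$ *faithful* to $\mathcal G$ if $\mathcal I(P)=\mathcal I(\mathcal G)$.

### 2.3 EXPLANATIONS

**Definition 2.** A *structural system* on $\mathcal G$ has one latent variable for each clique. These variables are independent and take values in standard Borel spaces. Let $U_v$ collect those whose clique contains $v$.

Each node has a measurable *mechanism*. From $U_v$ and the events seen so far in $\mathrm{pa}(v)$, it proposes a strictly later time, possibly infinite, and a mark. The earliest proposal is carried out, and the nodes that see this event make new proposals. Ties and explosion must have probability zero.

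We say that $\mathcal G$ *explains* $P$ if, for every $\tau<\infty$, some structural system on $\mathcal G$ has law $P$ on $[0,\tau]$.

This covers systems with hidden event processes and latent projection $\mathcal G$. The driving noise of a hidden process is given to the observed nodes that it reaches through hidden nodes, and each of them recomputes that process.

A *frailty system* is the special case in which, given the latent variables, each node $v$ has bounded intensities that depend only on $U_v$, time, and the past of $\mathrm{pa}(v)$. The following is a version of the global Markov property of Didelez (2008).

**Lemma 3.** If $P$ is the law of a frailty system on $\mathcal G$, then $\mathcal I(\mathcal G)\subseteq\mathcal I(P)$.

An explanation remains valid when edges are added. Hence some member of a Markov equivalence class explains $P$ if and only if its maximal DMG does.

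### 2.4 AN EXAMPLE

A *probabilistic automaton* has finitely many states, an initial state, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet $\Sigma$. Let $\theta(w)$ be the probability that it accepts the word $w$. We use the following theorem, which Madani et al. (2003) derive from work of Condon and Lipton.

**(PA)** Fix $0<\varepsilon<1/2$. No algorithm distinguishes automata with $\theta(w)\leq\varepsilon$ for all $w$ from automata with $\theta(w)>1-\varepsilon$ for some $w$.

Let $\mathcal B$ be the maximal DMG whose edges, apart from loops, are $\gamma\to\alpha\leftrightarrow\beta\leftarrow\delta$. Given an automaton, consider the following fully observed Markov chain. Every enabled move has rate 1.

- The node $\gamma$ jumps once, to a uniform $j\in\{0,1\}$. The node $\delta$ jumps once, to a uniform sign $k$.
- The node $\beta$ draws and displays uniform symbols from $\Sigma\cup\{\#\}$, together with a bit that flips at each draw. It stops at $\#$. Once it has stopped and $\delta$ has jumped, it announces a sign $b$.
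- The node $\alpha$ displays a state of the automaton and a bit, initially equal to that of $\beta$. It waits for $\gamma$. Thereafter, when $\beta$ displays a letter and their bits differ, it copies the bit and updates the automaton by that letter. When $\beta$ displays $\#$, it announces a sign $a$.
- The first of $a,b$ to be announced is uniform. The second is drawn so that $ab$ has mean $1/2$ if $j=0$, mean $k$ if $j=1$ and the automaton accepts, and mean $0$ otherwise.

**Proposition 4.** The graph $\mathcal B$ explains this chain if and only if $\theta(w)\leq1/2$ for all $w$. It is therefore undecidable whether $\mathcal B$ explains a fully observed composable finite Markov process with rational rates.

## 3 LAYERED GRAPHS

**Definition 5.** A DMG is *layered* if every pair of siblings $u,v$ satisfies at least one of the following:

- $\mathrm{in}(u)\subseteq\mathrm{sib}(v)$;
- $\mathrm{in}(v)\subseteq\mathrm{sib}(u)$;
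- $\mathrm{in}(u)=\mathrm{in}(v)$ and $\mathrm{sib}(u)=\mathrm{sib}(v)$.

Informally, one of two confounded processes can know the other in advance, or else the two have the same information.

**Theorem 6.** Let $\mathcal N$ be a maximal DMG with all loops. Consider the problem of deciding whether $\mathcal N$ explains a given finite-state law.

(a) If $\mathcal N$ is layered, the problem is solvable in polynomial time.

(b) If $\mathcal N$ is not layered, the problem is undecidable, even for laws faithful to $\mathcal N$. More strongly, among such laws no algorithm distinguishes those generated by a frailty system on $\mathcal N$ from those that $\mathcal N$ does not explain.

In (b), the learning algorithm of Mogensen et al. (2018) returns $\mathcal N$ on every input. It remains undecidable whether anything in the class it returns is a causal explanation. Part (b) also applies to every notion of explanation lying between frailty systems and Definition 2.

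We prove (a) in Section 4 and (b) in Section 5. This section gives the graph theory.

### 3.1 OBSTRUCTIONS

**Lemma 7.** A maximal DMG has the following properties.

(i) If $u\leftrightarrow v$ and $u\in\mathrm{an}(v)$, then $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$ and $\mathrm{sib}(u)\subseteq\mathrm{sib}(v)$.

(ii) If $\gamma\leftrightarrow\alpha\leftrightarrow\beta\leftrightarrow\delta$, $\alpha\to\delta$ and $\beta\to\gamma$, then $\gamma\leftrightarrow\delta$.

An *obstruction* consists of four distinct nodes with $\gamma\notin\mathrm{sib}(\beta)$ and $\delta\notin\mathrm{sib}(\alpha)$, in one of the following configurations. Edges that are not excluded may be present.

- **(O1)** $\gamma\to\alpha\leftrightarrow\beta\leftarrow\delta$, with $\gamma\notin\mathrm{sib}(\alpha)$, $\delta\notin\mathrm{sib}(\beta)$ and $\gamma\notin\mathrm{pa}(\beta)$.
- **(O2)** $\gamma\to\alpha\leftrightarrow\beta\leftrightarrow\delta$, with $\gamma\notin\mathrm{sib}(\alpha)$.
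- **(O3)** $\gamma\leftrightarrow\alpha\leftrightarrow\beta\leftrightarrow\delta$, where none of $\alpha,\beta,\delta$ is a parent of $\gamma$.

**Lemma 8.** A maximal DMG that is not layered contains an obstruction.

In particular, all maximal DMGs on at most three nodes are layered.

### 3.2 BLOCKS AND LEVELS

Let $\mathcal N$ be maximal and layered. Write $u\sim v$ if $\mathrm{in}(u)=\mathrm{in}(v)$ and $\mathrm{sib}(u)=\mathrm{sib}(v)$. The equivalence classes are called *blocks*. Write $u\prec v$ if $\mathrm{in}(u)\subseteq\mathrm{sib}(v)$ and $u\not\sim v$. For a block $T$ and $v\in T$, define
$$D(T)=\{u:u\prec v\},\qquad O(T)=\mathrm{in}(v)\setminus\mathrm{sib}(v).$$

**Lemma 9.** The relation $\prec$ is a strict partial order on blocks. Nodes in distinct blocks are siblings exactly when the blocks are comparable. For every block $T$:

(i) $T$ and the blocks above it form a clique;

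(ii) $D(T)$ is ancestral;

(iii) $O(T)\subseteq\mathrm{pa}(v)\subseteq T\cup D(T)\cup O(T)$ for $v\in T$.

A *level* is $V$ or a nonempty set $D(T)$. The *top blocks* of a level $A$ are its $\prec$-maximal blocks. Let $A^\circ$ be the union of their sets $D(T)$. By Lemma 9, the sets $T\cup D(T)$, for $T$ a top block, partition $A$. No bidirected edge joins two of these sets.

## 4 A DECISION ALGORITHM

### 4.1 THE CONSTRAINTS

**Theorem 10.** A maximal layered DMG explains a finite-state law if and only if the following hold on $[0,\tau]$, for every $\tau$ and every level $A$.

**(E1)** The processes $X^{D(T)}$, for $T$ a top block of $A$, are independent.

**(E2)** For each top block $T$ of $A$, the process $X^T$ has the same intensities in the two filtrations
$$\mathcal F^A_t\vee\mathcal F^{A^\circ}_\tau\qquad\text{and}\qquad\mathcal F^{T\cup O(T)}_t\vee\mathcal F^{D(T)}_\tau .$$

These intensities exist, and a formula for them is given in Section 4.2.

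*Proof.* Suppose that a structural system has the given law. A level $A$ is ancestral, so its nodes form a system of their own. For a top block $T$, let $U^T$ collect the latent variables used in $T\cup D(T)$. These collections are disjoint and hence independent. The set $D(T)$ is ancestral, so $X^{D(T)}$ is a function of $U^T$. This proves (E1).

Condition on the paths of $A^\circ$ on $[0,\tau]$. The $U^T$ remain independent, and the law of $U^T$ depends only on $X^{D(T)}$. We now use the passage from mixed to behavioral strategies in game theory (Aumann, 1964).

The proposal of a block is the earliest proposal of its members. For histories $h$ of $T\cup O(T)\cup D(T)$, define kernels $\rho_T(\cdot\mid h)$ recursively, starting from the conditional law of $U^T$. When $h$ is extended by an event of $T$, condition on the proposal being that event. When it is extended by another event at time $s$, condition on the proposal being later than $s$.

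Suppose the latest event in $A$ occurred at time $s$. Given the history of $A$, the $U^T$ are independent, and $U^T$ has law $\rho_T(\cdot\mid h)$ conditioned on its current proposal being later than $s$. This follows by induction on the number of events, since each new event imposes a separate condition on each $U^T$.

The current proposals are thus independent competing risks. The hazard of $T$ is that of its proposal under $\rho_T(\cdot\mid h)$. Its compensator in the first filtration of (E2) is therefore predictable in the second, which proves (E2).

Conversely, assume (E1) and (E2), and fix $\tau$. Give each block $T$ an independent sequence $\epsilon_T$ of independent uniform variables. We generate the levels in order of inclusion. In a level $A$, the paths $X^{D(T)}$ for the top blocks have already been generated from disjoint sets of variables. By (E1) their joint law is correct.

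Next generate the top blocks together. The block $T$ uses $\epsilon_T$ to draw its proposals from its hazards in the second filtration of (E2). These agree with its hazards in the first filtration. A compensator and the initial information determine the law of a marked point process (Jacod, 1975). Hence $X^A$ has the correct law.

Finally, assign $\epsilon_T$ to the clique in Lemma 9(i). A node $v\in T$ can then compute the whole path $X^{D(T)}$. It sees $O(T)$ by Lemma 9(iii), so it can simulate $T$ and carry out its own events. This is a structural system on $\mathcal N$. □

### 4.2 CHECKING THE CONSTRAINTS

*Proof of Theorem 6(a).* For $F\subseteq V$, let $Q_F=Q-\sum R_m$, where the sum is over the marks of $F$. A history of $F$ with marks $m_1,\ldots,m_n$ and gaps $s_0,\ldots,s_n$ has density
$$\pi e^{s_0Q_F}R_{m_1}e^{s_1Q_F}\cdots R_{m_n}e^{s_nQ_F}\mathbf 1. \tag{1}$$

For $F'\subseteq F$, let $p_{F,F'}$ be the density of observing $F$ until $t$ and $F'$ until $\tau$. It has the form (1), with $Q_{F'}$ in place of $Q_F$ after $t$. For a mark $m$ of $F\setminus F'$, let $q^m_{F,F'}$ be the same expression with $R_m$ inserted at $t$. The intensity of $m$ in $\mathcal F^F_t\vee\mathcal F^{F'}_\tau$ is $q^m_{F,F'}/p_{F,F'}$.

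With positive gaps, whether these densities vanish depends only on the order of the marks. Moving the inserted event slightly past $t$ shows that $q^m_{F,F'}>0$ implies $p_{F,F'}>0$. Taking $F=T\cup O(T)\cup D(T)$ and $F'=D(T)$, we see that (E2) is equivalent to
$$q^m_{A,A^\circ}\,p_{F,F'}=p_{A,A^\circ}\,q^m_{F,F'} \tag{2}$$
for all marks $m$ of $T$, all mark sequences, and all gaps.

Put $R_l^F=R_l$ if $l$ is a mark of $F$, and $R_l^F=I$ otherwise. Let $\mathcal L$ be the smallest space of row vectors that contains $\pi\otimes\pi$ and is invariant under
$$Q_A\otimes I+I\otimes Q_F\quad\text{and}\quad R_l\otimes R_l^F\quad(l\text{ a mark of }A).$$
Define a space $\mathcal R$ of column vectors in the same way, starting from $\mathbf 1\otimes\mathbf 1$ and using $(A^\circ,F')$ in place of $(A,F)$. Expanding the exponentials shows that (2) holds identically if and only if
$$u\,(R_m\otimes I-I\otimes R_m)\,v=0\qquad(u\in\mathcal L,\ v\in\mathcal R).$$

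For a chain with $d$ states, both spaces have bases obtained from products of at most $d^2$ matrices. Gaussian elimination finds them in polynomial time, as in the equivalence test of Tzeng (1992).

Condition (E1) says that each $X^{D(T)}$ is independent of the others taken together. This equates an expression (1) with a product of two such expressions, and the same test applies. □

## 5 UNDECIDABILITY

Let $\mathcal N$ be maximal and not layered, and fix an obstruction. We also fix a small rational $\varepsilon>0$. All constants in $O(\varepsilon)$ are absolute. Lemma 7(i) gives
$$\begin{aligned}
&\alpha\notin\mathrm{an}(\beta)&&\text{in (O1)},\\
&\beta\notin\mathrm{an}(\alpha)\cup\mathrm{an}(\delta)&&\text{in (O2) and (O3)},\\
&\alpha\notin\mathrm{an}(\gamma)&&\text{in (O3)}.
\end{aligned}\tag{3}$$

### 5.1 THE CONSTRUCTION

From an automaton we construct a law $P$ as the superposition of two independent processes with disjoint marks: a game and a background.

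#### 5.1.1 The game

Order the four nodes as follows:
$$\text{(O1)}:\ \gamma,\alpha,\delta,\beta;\qquad\text{(O2)}:\ \beta,\gamma,\alpha,\delta;\qquad\text{(O3)}:\ \beta,\alpha,\gamma,\delta.$$
Put $t_i=\varepsilon^{-2i}$. The $i$th node has *rate* $\varepsilon^{2i-1}$ and *window* $(t_{i-1},t_i]$.

1. With probability $1-\varepsilon$, both $\gamma$ and $\alpha$ are idle. Otherwise $\gamma$ emits independent uniform symbols from $\Sigma\cup\{\#_0,\#_1\}$, stopping at the first symbol outside $\Sigma$. It thereby spells $w\#_j$. In this case $\alpha$ emits one sign $a$.
2. The node $\delta$ emits one independent uniform sign $k$. The node $\beta$ emits one sign $b$. In (O2) and (O3), its mark is the pair $(k,b)$.
3. The waiting times are independent and exponential, with the rate of the emitting node. Clocks start at zero, with two exceptions. In (O1) and (O2), the clock of $\alpha$ starts when $\gamma$ finishes. In (O1), the clock of $\beta$ starts when $\delta$ emits.
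4. Given everything else, $(a,b)$ has probabilities
$$\tfrac14\big(1+\theta(w)\,k^j\,ab\big). \tag{4}$$
If $\alpha$ is idle, $b$ is uniform.

This is a finite-state law computable from the automaton. To obtain (4), run the automaton on $w$ as a hidden state and take $b$ uniform. Set $a=bk^j$ upon acceptance, and otherwise draw $a$ independently.

The probabilities of the outcomes $(j,\text{acceptance})$ from each state solve rational linear equations. We can therefore draw this outcome and all signs at time zero, and then run the chain of symbols conditioned on the outcome. The rates stay rational, and the total rate of each node is unchanged.

#### 5.1.2 The background

For each $(u,v,C)$ that admits a μ-connecting walk, choose one whose colliders all lie in $C$. This is possible by inserting detours from colliders to $C$ and back.

Give each bidirected edge occurrence on the walk an independent uniform sign. Do the same for each position on the walk with no incoming head. The value of any other position is the product of the one or two values that arrive there through heads. A position emits its value once, with marks of its own, at a constant rate after its directed inputs have been emitted.

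The background is the independent superposition of these processes. We choose positive rational rates whose sum is at most $\varepsilon/t_4$. The background is a finite-state frailty system on $\mathcal N$.

**Lemma 11.** For every automaton, $P$ is faithful to $\mathcal N$. If $\theta(w)\leq1/2$ for all $w$, then $P$ is the law of a frailty system on $\mathcal N$.

### 5.2 CONDITIONING ON A RARE WORD

To refute an explanation, we will condition on $\gamma$ spelling a particular word. This event may be extremely rare, and feedback could make it informative about latent variables elsewhere in the graph. The next lemma controls this effect.

Put $K=\mathrm{sib}(\gamma)\cap\mathrm{an}(\gamma)$ and $J=\mathrm{pa}(K)\setminus K$. Let $U_K$ collect the latent variables used in $K$. By Lemma 7(i),
$$J\subseteq\mathrm{pa}(\gamma),\qquad\text{and every clique meeting }K\text{ lies in }\mathrm{sib}(\gamma).\tag{5}$$

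Let $Z$ be the path produced by the mechanisms of $K$ when all other nodes are silent. It is a function of $U_K$. In such hypothetical runs, tied proposals are carried out together, after which the run stops. A run also stops at an explosion.

**Lemma 12.** Suppose that the total observed intensity of $J$ is at most $r$. Let $H$ be a measurable set of paths on $[0,t]$, and let
$$G=\{X^K\in H,\ J\text{ has no event in }[0,t]\}.$$
There is an event $E\in\sigma(U_K)$ such that $G\subseteq E$ almost surely and $P(G)\geq e^{-rt}P(E)$.

*Proof.* Let $\zeta$ be the first event time in $J$. Until $\zeta$, we have $X^K=Z$. We can thus compute $\zeta$ by running the nodes of $\mathrm{an}(\gamma)\setminus K$ with $Z$ as input. By (5), their latent variables are independent of $U_K$. Hence
$$P(\zeta>s\mid Z)=S_s(Z),$$
where $S_s(z)$ depends only on the part of $z$ before $s$.

Given $Z$, the compensator of $1_{\{\zeta\leq s\}}$ is
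$$-\int_{(0,\,s\wedge\zeta]}\frac{\mathrm dS_u(Z)}{S_{u-}(Z)}.$$
This process is predictable in the smaller filtration generated by $1_{\{\zeta\leq s\}}$ and by $X^K$ stopped at $\zeta$. It is therefore the compensator in that filtration too. That filtration is observed, so the compensator has density at most $r$. It follows that $S_t(Z)\geq e^{-rt}$ almost surely on $\{\zeta>t\}$.

Take $E=\{Z\in H,\ S_t(Z)\geq e^{-rt}\}$. Then $G=E\cap\{\zeta>t\}$ almost surely, and the bound follows. □

### 5.3 THE INEQUALITY

**Lemma 13.** For sufficiently small $\varepsilon$, if $\theta(w)>1-\varepsilon$ for some $w$, then no structural system on $\mathcal N$ has law $P$ on $[0,t_4]$.

*Proof.* Suppose that such a system exists.

*Step 1: conditioning.* For $j\in\{0,1\}$, let $D_j$ be the event that $\gamma$ spells $w\#_j$ entirely within its window. Let $F_j\subseteq D_j$ be the event that, in addition, $\alpha,\beta,\delta$ emit within their windows and the background is silent until $t_4$. Each of the three nodes misses its window with probability at most $2\varepsilon$, provided its clock starts on time. Hence
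$$P(F_j)\geq(1-7\varepsilon)P(D_j)>0.$$

Let $t$ be the end of the window of $\gamma$. By (3) and (5), the nodes that precede $\gamma$ in the order lie outside $K\cup J$. The total intensity of $J$ is consequently at most $4\varepsilon/t$.

Let $G_j$ be the event that $D_j$ occurs and there is no other event in $K\cup J$ until $t$. Then $F_j\subseteq G_j\subseteq D_j$. Lemma 12 gives $E_j\in\sigma(U_K)$ with
$$F_j\subseteq E_j,\qquad P(F_j\mid E_j)\geq1-11\varepsilon.$$
Thus $P_j=P(\cdot\mid E_j)$ is within $11\varepsilon$ of $P(\cdot\mid F_j)$ in total variation. By (4),
$$E(abk^j\mid F_j)=\theta(w).\tag{6}$$

*Step 2: local descriptions.* Let $\Lambda$ collect the latent variables shared by $\alpha$ and $\beta$. We construct signs $a',b',k'$ and laws $P_0',P_1'$ with the following properties.

- (i) The mean of $a'b'(k')^j$ under $P'_j$ is at least $1-O(\varepsilon)$.
- (ii) Under $P'_j$, the sign $a'$ is independent of $(b',k')$ given $\Lambda$.
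- (iii) The law of $(\Lambda,b',k')$ does not depend on $j$, and $E|E(k'\mid\Lambda)|=O(\varepsilon)$.

Whenever a hypothetical run fails to produce the required sign, we use $+1$. Write $Z^\gamma$ for the path of $\gamma$ in $Z$, cut off at $t$.

*Cases (O2) and (O3).* Let $P'_j=P_j$. Let $(k',b')$ be the mark first proposed by $\beta$, which is a function of $U_\beta$. In (O2), let $a'$ be the output of $\alpha$ when its only input is $Z^\gamma$. In (O3), let it be the mark first proposed by $\alpha$. Since $\alpha$ does not see $\beta$, these signs equal $a,b,k$ on $F_j$. Now (6) gives (i).

By (5), $U_K$ and $U_\beta$ are disjoint. Under $P_j$, the collection $U_\beta$ therefore has its original law and is independent of all other latent variables. The sign $a'$ depends on $U_\beta$ only through $\Lambda$. This proves (ii) and the first part of (iii).

For the second part, work under the unconditioned law. With probability $1-O(\varepsilon)$, the only events until $t_4$ are the game events of $\beta$ and $\delta$, in that order. Since $\delta$ does not see $\beta$, its first proposed sign $k''$ then satisfies $k''=k=k'$. The sign $k''$ is a function of $U_\delta$. It is independent of $\Lambda$ because $\delta\notin\mathrm{sib}(\alpha)$. Thus
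$$E|E(k'\mid\Lambda)|\leq E|k'-k''|+|Ek''|=O(\varepsilon).$$

*Case (O1).* Let $a'$ be the output of $\alpha$, and $Y$ the first timed event of $\delta$, when each receives no events other than those of $Z^\gamma$ that it can see. Let $k'$ be the sign of $Y$. Let $b'$ be the output of $\beta$ when its only input is $Y$. By (3), neither $\delta$ nor $\beta$ sees $\alpha$, and by assumption $\beta$ does not see $\gamma$. These signs therefore equal $a,b,k$ on $F_j$.

The pair $(Z^\gamma,Y)$ and the event $E_j$ depend only on $U_K$ and $U_\delta$. Both collections are disjoint from $U_\alpha$ and $U_\beta$. Under $P_j$, the pair $(U_\alpha,U_\beta)$ thus has its original law and is independent of $(Z^\gamma,Y)$.

Given $F_j$, the game event of $\delta$ is independent of the path of $\gamma$. Its law does not depend on $j$, and its sign is uniform. The $P_j$-law of $(Z^\gamma,Y)$ is within $O(\varepsilon)$ of this product law. Define $P'_j$ by replacing it with the product law, independent of $(U_\alpha,U_\beta)$. Since $a'$ is a function of $(Z^\gamma,U_\alpha)$ and $(b',k')$ is a function of $(Y,U_\beta)$, properties (i)–(iii) follow.

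*Step 3: contradiction.* For any signs $s,s'$, we have $sb'+s'b'k'\leq1+ss'k'$. Taking conditional expectations and maximizing over $s,s'$ gives
$$|E(b'\mid\Lambda)|+|E(b'k'\mid\Lambda)|\leq1+|E(k'\mid\Lambda)|.$$
By (ii) and (iii), the two means in (i) have sum at most $1+O(\varepsilon)$. By (i), their sum is at least $2-O(\varepsilon)$. This is impossible for small $\varepsilon$. □

*Proof of Theorem 6(b).* Fix $\varepsilon<1/2$ as in Lemma 13. The law $P$ is computable from the automaton and is faithful to $\mathcal N$. In the first case of (PA), it is generated by a frailty system, by Lemma 11. In the second case, $\mathcal N$ does not explain it, by Lemma 13. □

## 6 CONCLUSION AND DISCUSSION

For event processes with finite-state laws, the maximal DMG returned by constraint-based learning shows whether its own adequacy can be decided. If it is layered, Theorem 10 lists all its observable implications. Otherwise, no terminating procedure captures all of them.

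The theorem concerns exact explanation of an exactly specified law. The violations in Lemma 13 occur on rare events, so approximate and one-sided tests are not excluded. Our constructions also use intensities that vanish on some histories. Strictly positive intensities, Itô processes, and individual non-maximal DMGs are not classified here.

# SUPPLEMENTARY MATERIAL

## A PROOFS OF LEMMA 3 AND PROPOSITION 4

*Proof of Lemma 3.* Let $\langle A,B\mid C\rangle\in\mathcal I(\mathcal G)$ and $v\in B$. We may assume that $A\cap C=\emptyset$. Replace the bidirected edges by one source node for each latent variable, pointing to the members of its clique. Add a sink $v^*$ with the same parents as $v$.

A d-connecting walk from $A$ to $v^*$ given $C$ would yield a μ-connecting walk to $v$. Hence $C$ separates $A$ from $v^*$ in the moral graph of $\mathrm{an}(A\cup C\cup\{v^*\})$. This equivalence of separation criteria does not require acyclicity (Richardson, 2003; Mogensen and Hansen, 2020).

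Given the latent variables, the histories on $[0,t]$ of the observed nodes in this ancestral set have a density with respect to independent Poisson processes. It has one factor for each node, involving only that node and its parents. The joint density thus factorizes over the moral graph. Consequently, the history of $A$ is independent of the parents of $v^*$ given the history of $C$. The conditional intensities of $v$ are functions of these parents. The claim follows by the tower property. □

*Proof of Proposition 4.* Let $W$ be the timed sequence of symbols drawn by $\beta$.

Suppose that $\theta\leq1/2$. The word read by $\alpha$ is determined independently of the automaton's random transitions. The probability of acceptance, given $W$ and the jump time of $\gamma$, is therefore at most $1/2$.

Let $\alpha$ and $\beta$ share $W$ and two independent uniform signs $\xi_+,\xi_-$. The node $\beta$ replays $W$ and announces $b=\xi_k$ after the prescribed waiting time. When $\gamma$ jumps, $\alpha$ draws its remaining path, apart from $a$, from the correct conditional law.

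- If $j=0$, it does so independently of the signs. It announces $\xi_+$ if $\xi_+=\xi_-$, and a fresh sign otherwise.
- If $j=1$, it couples its path to the product $\xi_+\xi_-$ so that acceptance implies $\xi_+\neq\xi_-$. The bound $1/2$ makes this possible. It announces $\xi_+$ upon acceptance, and a fresh sign otherwise.

Given the rest of the observed path, $a$ and $b$ are uniform by sign symmetry, and $ab$ has the required mean. Thus $\mathcal B$ explains the chain.

Conversely, suppose that $\mathcal B$ explains the chain. Fix $w$ and $L$, take $t>1+(|w|+1)L$, and consider a system on $[0,\tau]$ with $\tau=t+L+1$. The jumps of $\gamma$ and $\delta$ are independent of each other and of $(U_\alpha,U_\beta)$. Condition on the following event of positive probability:

- $\gamma$ jumps before time 1, and $\delta$ jumps in $(t,t+1)$;
- $\beta$ spells $w\#$ within $(1,t)$, with gaps of at least $L$.

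Since $\delta$ is silent until $t$, the second condition concerns $U_\beta$ alone. Hence $j$ and $k$ remain independent of $(U_\alpha,U_\beta)$ and of the two jump times.

Let $a_0,a_1$ be the signs that $\alpha$ would announce for $j=0,1$. Define $b_+,b_-$ similarly, using zero for a missing announcement. Pointwise,
$$a_0(b_++b_-)+a_1(b_+-b_-)\leq2.$$
As $L\to\infty$, the conditional probability that $\alpha$ reads exactly $w$ and both announcements occur by $\tau$ tends to one. The mean of the left side therefore tends to $1+2\theta(w)$. Thus $\theta(w)\leq1/2$. Undecidability follows from (PA). □

## B PROOFS OF LEMMAS 7, 8 AND 9

*Proof of Lemma 7.* These are cases of the inducing path arguments of Mogensen and Hansen (2020). It suffices to show that adding each asserted edge preserves μ-separation. None of these edges changes the ancestor relation. We replace each occurrence of the new edge in a connecting walk by a segment with the same marks at its ends.

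For (i), let $z\ast\!\!\to u$ be any edge with a head at $u$. Replace the corresponding edge $z\ast\!\!\to v$ by $z\ast\!\!\to u\leftrightarrow v$ if $u\in\mathrm{an}(C)$. Otherwise use $z\ast\!\!\to u\to\cdots\to v$.

For (ii), use $\gamma\leftrightarrow\alpha\to\delta$ if $\alpha\notin\mathrm{an}(C)$, and $\gamma\leftarrow\beta\leftrightarrow\delta$ if $\beta\notin\mathrm{an}(C)$. If both are in $\mathrm{an}(C)$, use the bidirected path. □

*Proof of Lemma 8.* Assume that there is no obstruction.

*Step 1. If $\gamma\leftrightarrow\alpha\leftrightarrow\beta\leftrightarrow\delta$, with $\gamma\notin\mathrm{sib}(\beta)$ and $\delta\notin\mathrm{sib}(\alpha)$, then $\gamma\leftrightarrow\delta$, $\gamma\rightleftarrows\beta$ and $\alpha\rightleftarrows\delta$.*

By Lemma 7(i), a common sibling of two non-siblings is an ancestor of neither. Suppose that $\gamma$ and $\delta$ are not siblings. By Lemma 7(ii) and symmetry, we may assume that $\beta\notin\mathrm{pa}(\gamma)$. We also have $\alpha\notin\mathrm{pa}(\gamma)$. If $\delta\notin\mathrm{pa}(\gamma)$, this is (O3). Otherwise $\delta\to\gamma\leftrightarrow\alpha\leftrightarrow\beta$ is (O2).

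The four nodes therefore form a chordless bidirected cycle. No node has a neighbor on the cycle as a parent. Since (O3) is absent, each node has the opposite node as a parent.

*Step 2. If $u\leftrightarrow v$ and $\mathrm{in}(u)\not\subseteq\mathrm{sib}(v)$, then $\mathrm{in}(v)\subseteq\mathrm{in}(u)$.*

Otherwise, choose $x\in\mathrm{in}(u)\setminus\mathrm{sib}(v)$ and $y\in\mathrm{in}(v)\setminus\mathrm{in}(u)$. The four nodes are distinct. If neither $x\leftrightarrow u$ nor $y\leftrightarrow v$ is present, then $y\to v\leftrightarrow u\leftarrow x$ is (O1). If exactly one is present, we obtain (O2). If both are present, Step 1 gives $y\to u$, a contradiction.

*Step 3. Every pair of siblings satisfies Definition 5.*

Suppose that $\alpha\leftrightarrow\beta$ does not. By Step 2, $\mathrm{in}(\alpha)=\mathrm{in}(\beta)=:M$. After exchanging names if needed, there is $\delta\in\mathrm{sib}(\beta)\setminus\mathrm{sib}(\alpha)$.

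Every $\gamma\in M\setminus\mathrm{sib}(\beta)$ is a sibling of $\alpha$, since (O2) is absent. Thus $M=\mathrm{sib}(\alpha)\cup\mathrm{sib}(\beta)$. At least one such $\gamma$ exists, so Step 1 gives $\gamma\leftrightarrow\delta$ and $\alpha\rightleftarrows\delta$. Step 2 now applies to $\beta\leftrightarrow\delta$ in both directions, and gives $\mathrm{in}(\delta)=M$.

Let $M_0=\{u\in M:\mathrm{in}(u)\subseteq M\}$, which contains $\alpha$ and $\delta$. A node $v\in M\setminus M_0$ is a sibling of $\alpha$ or $\beta$, so Step 2 gives $M\subseteq\mathrm{sib}(v)$. By Lemma 7(i), $v$ is not a parent of any node in $M_0$.

Consider a walk $\nu_1,\ldots,\nu_{n+1}=\alpha$ that is μ-connecting given $C$. Let $i$ be the least index such that, for all $l>i$, we have $\nu_l\in M_0$ and the edge from $\nu_{l-1}$ has a head at $\nu_l$. Then $i\leq n$ and $\nu_i\in M$. We replace the part of the walk after $\nu_i$.

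- If $\nu_i\in M_0$, then $i=1$ or the preceding edge has a tail at $\nu_i$. In both cases $\nu_i\notin C$, and we append any edge from $\nu_i$ with a head at $\delta$.
- If $\nu_i\notin M_0$, the edge to $\nu_{i+1}$ is bidirected. We append $\nu_i\leftrightarrow\delta$ instead.

The result is a μ-connecting walk to $\delta$. The same argument works with $\alpha$ and $\delta$ exchanged. By (PS), $\alpha\leftrightarrow\delta$, a contradiction. □

*Proof of Lemma 9.* We always have $\mathrm{sib}(v)\subseteq\mathrm{in}(v)$. The relation $\mathrm{in}(u)\subseteq\mathrm{sib}(v)$ is therefore transitive, and if it holds in both directions then $u\sim v$. Thus $\prec$ is a strict partial order on blocks. Equivalent or comparable nodes are siblings, and the converse is Definition 5.

If $u\prec v$ and $u\prec v'$, then $v'\in\mathrm{sib}(u)\subseteq\mathrm{sib}(v)$. This proves (i).

No parent $p$ of $u$ satisfies $u\prec p$. Otherwise Lemma 7(i) would give
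$$\mathrm{in}(p)\subseteq\mathrm{in}(u)\subseteq\mathrm{sib}(p)\subseteq\mathrm{sib}(u),$$
and hence $p\sim u$. Together with the definition of $O(T)$, this proves (iii).

Finally, let $p\to u\prec v$. Then $p$ is a sibling of $v$. If $p\sim v$ or $v\prec p$, we would have $u\prec p$, which was just excluded. Thus $p\prec v$, which proves (ii). □

## C PROOF OF LEMMA 11

*Proof.* Suppose first that $\theta\leq1/2$. We arrange that $\alpha$ knows $(w,j)$ and $\beta$ knows $k$ when they emit. Along a directed edge of the obstruction, they learn this by observation. Along a bidirected edge, we make it a shared latent variable. In (O3), the decision to be idle is shared as well.

Let $\alpha$ and $\beta$ also share independent uniform signs $\xi_+,\xi_-$, and put $b=\xi_k$. If $\xi_+\xi_-=(-1)^j$, the node $\alpha$ chooses $a=\xi_+$ with probability $2\theta(w)$. In all remaining cases it chooses a fresh sign. Then $a$ and $b$ are conditionally uniform, and $ab$ has conditional mean $\theta(w)k^j$. This gives (4). Adding the background, we obtain a frailty system with law $P$.

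For an arbitrary automaton, let $P^{(\kappa)}$ be the law obtained by replacing $\theta$ with $\kappa\theta$. It is affine in $\kappa\in[0,1]$. For $\kappa\leq1/2$, the preceding construction and Lemma 3 give $\mathcal I(\mathcal N)\subseteq\mathcal I(P^{(\kappa)})$.

Let $p_F$ be the density of the history of $F$ before $t$. Let $q_F^m$ be the joint density of that history and an event $m$ at $t$. Both are affine in $\kappa$. The statement $\langle A,B\mid C\rangle$ is equivalent to
$$q^m_{A\cup C}\,p_C=p_{A\cup C}\,q^m_C$$
almost everywhere, for all marks $m$ of $B$. These identities are polynomial in $\kappa$, so they extend to $\kappa=1$. Thus $\mathcal I(\mathcal N)\subseteq\mathcal I(P)$.

For the reverse inclusion, consider the background component of a walk from $u$ to $v$ given $C$. The other components are independent of it and have different marks, so they do not affect its projected intensities. Let $\Delta_t$ be the intensity of emitting $+1$ at the final position, minus that of emitting $-1$, given the full state of the component.

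Flipping all source signs preserves all event times and all collider values, and reverses $\Delta_t$. Before the final position emits, the nodes in $C$ emit only collider values. After it emits, $\Delta_t=0$. Hence $E(\Delta_t\mid\mathcal F_t^C)=0$.

On the other hand, the final value is the product of the initial value and the collider values. With positive probability, every position except the last has emitted by time $t>0$. The history of $C\cup\{u\}$ then determines the final value, and $E(\Delta_t\mid\mathcal F_t^{C\cup\{u\}})\neq0$.

Therefore $\langle u,v\mid C\rangle\notin\mathcal I(P)$. By the tower property, the same holds for $\langle A,B\mid C\rangle$ whenever $u\in A$ and $v\in B$. This proves $\mathcal I(P)=\mathcal I(\mathcal N)$. □
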